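# High-Dimensional Trend Classification under Stationarity Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $p$ independent time series of length $T$, we select those with a nonlinear trend. Each series with a constant or linear trend must be selected with probability at most $\alpha$, in finite samples and for every stationary error law. Procedures are required to ignore intercepts.

Against a nonlinear $C^1$ trend $m$, with Gaussian errors having a continuous positive spectrum, the power is at most $2\Phi(\alpha L\sqrt{TI}/(2\sigma))-1+o(1)$. Here $I$ is the variance of $m'$, $L$ is its shortest period and $\sigma^2$ is the long-run variance. One procedure, which knows none of these quantities, attains the bound on average when the nonlinear series form finitely many parallel groups, no group's trend is a shifted continuation of another's, and the number of nonlinear series dominates $p\alpha+\log p$.

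If instead boundedly many series are nonlinear, their errors satisfy an invariance principle and each of their trends is shared by at least $r$ series, uniform exact recovery is possible if and only if $p=o(T^{(r-1)/(2r)})$. If a positive share of the series have trends drawn from an arbitrary law and errors obeying a law of large numbers, we determine the fraction that can be selected as $\alpha\to0$. For fixed $p$ and centred ergodic errors, replicated nonlinear trends can be consistently selected and clustered, up to linear terms, without knowing the number of clusters.

## Introduction

Methods for clustering time series usually presuppose a trend structure, so a large collection of series has to be sorted by type of trend before it is clustered. Feo (2021) proposed to do this with a kernel estimator of the first derivative of the trend. A test separates the constant trends, and a screening statistic ranks the remaining series by nonlinearity. His results concern geometrically mixing errors, a known long-run variance, finitely many nonlinear trends and $p=o(T^{1/2}/\log T)$ series. He asks whether screening can become selection and whether the dimension can be increased.

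Behind both questions lies the difficulty of telling a trend from persistent noise. Mixing assumptions remove it in the limit. But their constants are unknown, and at a given $T$ the error laws they allow can imitate any stationary process. This paper studies what can be achieved when the guarantee against false selections must hold for all of them.

A stationary process can take any shape, but it cannot choose the time at which the shape appears. If a trend is constant or linear, the estimated derivative is itself a stationary process. If the trend is nonlinear, the estimated derivative fixes a position in time with precision $T^{-1/2}$. The other series can say which position to expect, and agreement with them is evidence whatever the serial dependence.

Four results follow. The guarantee against false selections uses only stationarity and independence between series. Further conditions are needed for power, and they concern only the nonlinear series.

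1. **The exact power envelope** (Theorem 1). It is computed for Gaussian errors with a continuous positive spectrum, and attained for large parallel groups whose trends do not continue one another. In this setting, at the Bonferroni level, the power tends to one exactly when $p=o(\sqrt T)$.
2. **The number of series that can be classified** (Theorem 2). Suppose the trends are grouped and an invariance principle holds. Exact recovery of boundedly many series in groups of size $r$ has the limit $p=o(T^{(r-1)/(2r)})$. Almost full recovery of $k$ series, with $\log p\ll k\le p/2$, has the limit $p=o(k\sqrt T)$.
3. **The populations of trends that can be certified** (Theorem 3). Parallelism is not essential. When a positive share of the trends is drawn from a law $G$ and their errors obey a law of large numbers, the selectable fraction is the mass that $G$ gives to sets negligible along time shifts.
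4. **Selection and clustering without rates** (Theorem 4). For fixed $p$, centred ergodic errors and replicated nonlinear trends, a data-driven threshold makes a version of Feo's screening statistic consistent.

Section 1 reviews earlier work, Section 2 describes the procedures and Section 3 states the results. All proofs are in the appendices.

## 1 Trend inference for many time series

### 1.1 Earlier works

Degras et al. (2011) test whether trends are parallel, and Zhang (2013) clusters series by parallelism. Lyubchich and Gel (2016) and Chen and Wu (2019) test parametric forms for several or many series. Khismatullina and Vogt (2022) compare and cluster trends by multiscale tests. These methods have asymptotic guarantees and need quantitative conditions on the dependence.

Without such conditions the known results are largely negative. Pötscher and Preinerstorfer (2019) show that common autocorrelation-robust trend tests fail in size or power over rich classes of spectra. Ryabko (2010, 2019) shows that ergodic processes can be consistently clustered by their laws when the number of clusters is known, but not when it is unknown.

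The closest positive results are the time-shift tests of Harris (2020) and Yuan and Shou (2024). They test independence between two series, with a finite-sample level under stationarity alone. Samorodnitsky and Shen (2013) bound the density of the location of the maximum of any stationary process.

### 1.2 Relation to the present approach

The use of time shifts for validity comes from these last three works. The counting argument below is of the kind introduced by Kac (1947), and self-overlaps play the role they have in pattern matching (Guibas and Odlyzko, 1981). We also borrow cross-fitting over hypotheses (Ignatiadis and Huber, 2021), averaging of e-values (Vovk and Wang, 2021), and the diagonal method for impossibility proofs (Müller, 2008; Ryabko, 2019). To our knowledge, the envelope, the dimension limits and the characterizations obtained here are new.

## 2 The proposal

### 2.1 Selection under stationarity

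Consider $p$ independent series
$$Y_{it}=m_i(t/T)+\varepsilon_{it},\qquad t=1,\dots,T,\quad m_i\in C^1[0,1].$$
Let $NL$ be the set of series whose derivative $m_i'$ is not constant. Two trends are *parallel* if they have the same derivative. The Lebesgue measure of a set $B\subset\mathbb R$ is written $|B|$.

Let $\mathcal S$ be the class of laws of $(Y_1,\dots,Y_T)$ whose differences $Z_t=Y_{t+1}-Y_t$ are distributed as a stretch of a strictly stationary sequence. It contains every linear trend with stationary or integrated errors. No moment is required.

A possibly randomized selection $\widehat{NL}$ has **level $\alpha$** if it uses only the differences of the series and
$$P(i\in\widehat{NL})\le\alpha\quad\text{whenever the law of }Y_i\text{ is in }\mathcal S,$$
whatever the laws of the other series. Level $\alpha_0/p$ gives familywise error at most $\alpha_0$. The average power is
$$\Pi=\frac{E|\widehat{NL}\cap NL|}{|NL|}.$$

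### 2.2 The derivative estimator as a clock

Let $W(u)=\frac{15}{16}(1-u^2)_+^2$ and $W_h=h^{-1}W(\cdot/h)$. Put
$$\hat\beta_h(x)=\sum_{t=1}^{T-1}W_h(t/T-x)\,Z_t,\qquad x\in[h,1-h]. \tag{2.1}$$
Up to normalization and discretization, this is Feo's estimator with the Epanechnikov kernel, after summation by parts. Here $h$ does not shrink with $T$.

Fix a countable set $\mathcal W$, containing $0$, of $C^2$ functions with compact support in $(0,1)$. Require their derivatives to be dense in the zero-mean subspace of $L^2[0,1]$.

A **design** consists of rationals $h\in(0,1/2)$ and $\eta>0$, polynomials $g_1,\dots,g_q$ with rational coefficients, and functions $w_1,\dots,w_q\in\mathcal W$ supported in $[h,1-h]$. A series lies in **tube** $j$ if $|\hat\beta_h-g_j|\le\eta$ on $[h,1-h]$. Its $j$th **reading** is
$$V_j=\int w_j(x)\hat\beta_h(x)\,dx+U/T,$$
where each series receives its own independent uniform variable $U$ on $[0,1]$.

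A **region** is an event
$$A=\bigcup_{j\le q}\{\text{the series lies in tube }j\text{ and }V_j\in B_j\}, \tag{2.2}$$
where each $B_j$ is empty or an interval with rational or infinite endpoints. There are countably many regions. The **capacity** of $A$ is $\operatorname{cap}(A)=\sup_{P\in\mathcal S}P(A)$.

A **clock** is a design together with rationals $0<s_0<\ell_j<1-2h$, $j\le q$, satisfying two conditions.

**(C1)** For all $j,l$ and all $s\in[0,\ell_j]$, with $s\ge s_0$ if $l=j$,
$$\max_{x\in[h,\,1-h-s]}|g_j(x+s)-g_l(x)|>2\eta.$$

**(C2)** Each $w_j$ is supported in $[h,1-h-s_0]$, and for all $s\in[0,s_0]$,
$$-\int w_j'(x-s)g_j(x)\,dx-\eta\int|w_j'|\ge1.$$

As the observation window slides along a path, (C1) prevents quick returns to the tubes. Condition (C2) makes the reading advance at least at unit speed inside a tube.

### 2.3 The procedures

The first procedure learns a region from one half of the series and applies it to the other half. Number the designs $u=1,2,\dots$, let $q_u$ be the number of tubes of design $u$, and set
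$$\Lambda_u=3q_u\log(p+1)+2\log(u+1).$$

> **Algorithm 1 (many nonlinear series).**
> 1. Assign each series to fold 1 or fold 2 by a fair coin. Let $n_b(A)$ count the series of fold $b$ that lie in $A$.
> 2. For $b=1,2$, let $\hat A_b$ maximize $\sqrt{n_b(A)}-\sqrt{2\Lambda_u}$ over all designs $u$ and their regions $A$ with $\operatorname{cap}(A)\le\alpha$. Break ties by a fixed enumeration.
> 3. Select the series of fold 2 that lie in $\hat A_1$ and those of fold 1 that lie in $\hat A_2$.

The maximum exists because the counts take finitely many values and $\Lambda_u\to\infty$.

The second procedure can use coincidences among as few as two series. Number the one-tube clocks $c=1,2,\dots$, write $\ell(c)$ for the constant $\ell_1$ of clock $c$, and put $\omega_n=1/(n(n+1))$.

> **Algorithm 2 (few nonlinear series).**
> 1. Let $B_i(c,n,\delta)$ be the set of $x\in\mathbb R$ such that at least $n$ series other than $i$ lie in the tube of $c$ with reading in $(x-\delta,x+\delta)$.
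> 2. Let $e_i(c,n,\delta)=\ell(c)/|B_i(c,n,\delta)|$ if series $i$ lies in that tube with reading in $B_i(c,n,\delta)$. Otherwise let it be $0$.
> 3. Compute
> $$e_i=\tfrac12\sum_{c,n,j\ge1}\omega_c\omega_n\omega_j\left\{e_i(c,n,2^{-j})+e_i(c,n,2^j/\sqrt T)\right\}.$$
> 4. Select $i$ if $e_i\ge1/\alpha$.

The only input of either algorithm is $\alpha$.

## 3 Theoretical results

### 3.1 Assumptions

Limits are taken as $T\to\infty$. Write $S_{it}=\sum_{s\le t}\varepsilon_{is}$.

**(A1)** The series are independent, and each error process has strictly stationary increments. Its law may depend on $i$ and $T$.

**(A2)** $\max_{t\le T}|S_{it}|/T\to0$ in probability, uniformly in $i\in NL$.

**(A3)** The process $x\mapsto S_{i,\lfloor Tx\rfloor}/(\sigma_i\sqrt T)$ converges weakly to standard Brownian motion along every sequence of indices $i\in NL$. The $\sigma_i$ lie in a fixed compact subset of $(0,\infty)$.

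**(A4)** There are fixed, distinct, nonconstant $f_1,\dots,f_q\in C[0,1]$ such that $m_i'=f_{j(i)}$ for each $i\in NL$.

Assumption (A1) is always in force. The others are used only where stated. Assumption (A2) follows from (A3), and it holds for any finite set of centred ergodic laws. Assumption (A3) holds for any finite set of laws with positive long-run variance that meet the moment and mixing conditions of Feo (2021); see Herrndorf (1984). Assumption (A4) is the usual model of parallel groups. Neither $q$ nor the $f_j$ are known.

For $f,g\in C[0,1]$ define
$$I(f)=\int_0^1\Big(f-\int_0^1 f\Big)^2,\qquad d(f,g)=\inf\{s\in(0,1]:f(x+s)=g(x)\text{ for all }x\in[0,1-s)\}.$$
The value $s=1$ always qualifies. Put
$$L(f)=d(f,f),\qquad L_j^*=\min_{l\le q}d(f_j,f_l).$$
Thus $L(f)$ is the shortest period of $f$, and it equals $1$ if $f$ does not repeat. For nonconstant $f$ these infima are positive and attained. Indeed, qualifying shifts tending to $0$ would force $f=g$ and give $f$ arbitrarily small periods.

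### 3.2 The clocks and their properties

Proposition 1 shows that the class $\mathcal S$ cannot be avoided by assuming geometric mixing with unspecified constants.

**Proposition 1.** *Let $\varphi\in[0,1]$ be a function of the differences of one series. Suppose $E\varphi\le\alpha$ whenever the trend is constant and the errors are bounded, centred, strictly stationary and geometrically strongly mixing. Then $E\varphi\le\alpha$ on all of $\mathcal S$.*

In particular, such a test has power at most $\alpha$ against a linear trend. Constant and linear trends must therefore be treated as one class.

Proposition 2 says that under stationarity a reading cannot concentrate anywhere. Proposition 3 says that under a nonlinear trend it does.

**Proposition 2.** *For a clock and any Borel sets $B_1,\dots,B_q$, the event (2.2) has capacity at most $\max_j|B_j|/\ell_j$.*

**Proposition 3.** *Assume (A2) and (A4). Let $\epsilon>0$ and take rationals $0<\ell_j<L_j^*$. There are a clock with these $\ell_j$ and constants $c_{j,T}$ such that, uniformly in $i\in NL$ and with $j=j(i)$:*

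*(i) series $i$ lies in tube $j$ with probability tending to one, and $V_j-c_{j,T}\to0$ in probability;*

*(ii) under (A3), $\sqrt T(V_j-c_{j,T})/\sigma_i\Rightarrow N(0,v_j^2)$, where $0<v_j\le(1+\epsilon)/\sqrt{I(f_j)}$.*

The next statement holds for all $p$ and $T$.

**Proposition 4.** *Both algorithms have level $\alpha$, and $Ee_i\le1$ for $i\notin NL$. If $A$ is a region of design $u$ with $\operatorname{cap}(A)\le\alpha$, Algorithm 1 satisfies*
$$E|\widehat{NL}\cap NL|\ge\sum_{i\in NL}P(\text{series }i\text{ lies in }A)-8\sqrt{|NL|\Lambda_u}-p\alpha-2. \tag{3.1}$$

### 3.3 The power envelope

Write $\Psi(x)=2\Phi(x/2)-1$, where $\Phi$ is the standard normal distribution function. The first part of Theorem 1 bounds every valid procedure, even one that knows the trend and error law it is looking for. The second part reaches the bound without that knowledge.

**Theorem 1.** *(i) Let series $i$ have a fixed nonlinear trend with derivative $f$. Let its errors have a fixed centred stationary Gaussian law, with continuous positive spectral density and long-run variance $\sigma^2$. Every procedure of level $\alpha$ satisfies*
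$$P(i\in\widehat{NL})\le\Psi\!\left(\frac{\alpha L(f)\sqrt{T\,I(f)}}{\sigma}\right)+o(1).$$
*The remainder is uniform in $\alpha$, $p$, the procedure and the laws of the other series.*

*(ii) Assume (A3), (A4) and $p\alpha+\log(p+1)=o(|NL|)$. Algorithm 1 satisfies*
$$\Pi\ge\frac1{|NL|}\sum_{i\in NL}\Psi\!\left(\frac{\alpha L^*_{j(i)}\sqrt{T\,I(f_{j(i)})}}{\sigma_i}\right)-o(1).$$

Suppose the nonlinear series have finitely many Gaussian error laws of the kind in (i). The two bounds then agree whenever $L_j^*=L(f_j)$ for all $j$. This holds for a single group, and more generally when $d(f_j,f_l)=1$ for $j\ne l$. At the Bonferroni level $\alpha=\alpha_0/p$, with $\alpha_0$ fixed, the optimal power tends to one exactly when $p=o(\sqrt T)$. It tends to zero when $p/\sqrt T\to\infty$.

**Remark 1.** The population version of Feo's screening statistic is proportional to $\int(f(x)-f(y))^2dy$. Averaging over $x$ gives $2I(f)$. His measure of nonlinearity is therefore, up to scale, the Fisher information for a time shift when the intercept is unknown.

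**Remark 2.** For the trend $a\sin(6\pi x)$ of his simulations, $L=1/3$ and $L\sqrt I=\sqrt2\pi|a|$. With $a=1.82$, $\sigma=1.2$ and $T=1000$, the limiting formula gives about $0.97$ at $\alpha=0.02$ and about $0.08$ at $\alpha=0.001$. The guarantee is thus expensive at very small levels, and by part (i) this cost is asymptotically unavoidable.

### 3.4 Consistency in high dimension

In this subsection "uniformly" means uniformly over the positions of the nonlinear series, and over the linear trends and error laws of all other series. The converse statements apply to every procedure, with no requirement on its level or invariance. Put $m_\theta(x)=\sin(6\pi x+2\pi\theta)$.

**Theorem 2.** *(i) Assume (A3), (A4) and $|NL|=O(1)$. Suppose each nonlinear trend is shared, up to constants, by at least $r\ge2$ series, and*
$$p=o\big(T^{(r-1)/(2r)}\big). \tag{3.2}$$
*Let $\gamma_T=pT^{-1/2}+p^rT^{-(r-1)/2}$. If $\gamma_T=o(\alpha_0)$, Algorithm 2 at level $\alpha_0/p$ satisfies $P(\widehat{NL}\ne NL)\le\alpha_0+o(1)$ uniformly. In particular, $\alpha_0=\sqrt{\gamma_T}$ gives uniform exact recovery.*

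*Conversely, fix $r\ge1$, let $p\ge r$ and suppose (3.2) fails. No procedure achieves uniform exact recovery both when $NL=\emptyset$ and, for every $\theta$, when $NL$ consists of $r$ series with trend $m_\theta$ and independent $N(0,1)$ errors.*

*(ii) Let $k\le p/2$ and $\log p=o(k)$. Assume (A3), (A4), $|NL|\le k$ and*
$$p=o(k\sqrt T). \tag{3.3}$$
*Algorithm 1 at level $\alpha=(k/(p\sqrt T))^{1/2}$ satisfies $E|\widehat{NL}\,\triangle\,NL|=o(k)$ uniformly.*

*If (3.3) fails, no procedure achieves this over $|NL|\le k$, even when all nonlinear series have trend $m_0$ and independent $N(0,1)$ errors.*

Pairs therefore allow $p=o(T^{1/4})$ and triples allow $p=o(T^{1/3})$. Part (ii) puts no upper limit on $p$, provided the share $k/p$ is much larger than $T^{-1/2}$.

### 3.5 Extensions

#### Trends that are not parallel

Call a compact set $K\subset C[0,1]$ **thin** if, for every bounded measurable $F$ on $\mathbb R$,
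$$\big|\{s:F(s+\cdot)\text{ agrees a.e. on }(0,1)\text{ with a member of }K\}\big|=0.$$
For a probability law $G$ on $C[0,1]$, define
$$s(G)=\sup\{G(K):K\text{ compact and thin}\}.$$

**Proposition 5.** *(i) Let $K$ be compact and thin, and let $\alpha>0$. There is a region, not depending on $T$, whose capacity is at most $\alpha$ for all large $T$. Under (A2), a nonlinear series with derivative in $K$ lies in it with probability tending to one, uniformly over $K$.*

*(ii) Finite sets of nonconstant functions are thin. So is every compact subset of $H\setminus H_\infty$, where $H\subset C[0,1]$ is a finite-dimensional space and $H_\infty$ is its largest subspace closed under differentiation.*

Theorem 3 shows that thinness is exactly the property required.

**Theorem 3.** *Let the derivatives $m_i'$, $i\in NL$, be independent draws from a fixed law $G$ on the nonconstant continuous functions, independent of the errors.*

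*(i) Every procedure of level $\alpha$ has $\Pi\le s(G)+\rho_G(\alpha)$ for all $p$ and $T$. Here $\rho_G$ depends only on $G$, and $\rho_G(\alpha)\to0$ as $\alpha\to0$.*

*(ii) Assume (A2), $p\to\infty$ and $|NL|\ge cp$ for a constant $c>0$. For fixed $\alpha$, Algorithm 1 has $\liminf\Pi\ge s(G)-\alpha/c$.*

For example, take $m_i(x)=a_i+b_ix+\lambda_im(x)$, with a common unknown shape $m$ and independent identically distributed coefficient vectors with $\lambda_i\ne0$. Proposition 5(ii), with $H=\operatorname{span}(1,m')$, gives $s(G)=1$ provided $m$ is neither a polynomial of degree at most two nor an exponential plus a linear function. At the other extreme, $m_\theta$ with a uniform phase has $s(G)=0$.

#### Ergodic errors and an unknown number of clusters

Average the screening statistic over locations and bandwidths:
$$D(Y)=\sum_{n\ge3}2^{-n}\min\Big\{1,\iint_{[1/n,\,1-1/n]^2}\big(\hat\beta_{1/n}(x)-\hat\beta_{1/n}(y)\big)^2dx\,dy\Big\}.$$
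For a linear trend with centred ergodic errors, $D(Y)\to0$ at an unknown rate. Algorithm 2 supplies the missing threshold:

- Select $i$ if $e_iD(Y_i)\ge1$.
- Separate two selected series $i,l$ if $e_{il}D(Y_i-Y_l)\ge1$.

Here $e_{il}$ is computed by Algorithm 2 for the series $Y_i-Y_l$. Its "other series" are the differences $Y_{i'}-Y_{l'}$ with distinct $i',l'\notin\{i,l\}$.

**Theorem 4.** *Let $p$, the trends and the error laws be fixed, with stationary, ergodic, centred errors.*

*(i) Suppose every nonlinear trend is parallel to that of another series. With probability tending to one, the rule selects exactly $NL$, and it separates two members of $NL$ exactly when their trends differ by a nonlinear function.*

*(ii) For $p=1$, no sequence of tests of a constant against a nonlinear trend is consistent for all such errors. For any $p$, the same is true for tests of "all trends are constant" against "all trends are linear with a common nonzero slope".*

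## Conclusions

Nonlinear trends can be selected with a finite-sample guarantee that asks nothing of the serial dependence beyond stationarity. The evidence comes from timing. For Gaussian errors its strength is $L\sqrt{TI}/\sigma$, which makes $\sqrt T$ an intrinsic limit on the dimension at the Bonferroni level. The trends must have some common structure, and Theorem 3 identifies it for trends drawn from a population.

Independence between series is essential to the guarantee: a stochastic factor common to many series may be reported as a trend. The algorithms search countable families, and no claim is made about their computational cost. The exact optimum when $L_j^*<L(f_j)$, and the envelope for non-Gaussian errors, are not determined here.

## Appendices

For a function $v$ vanishing outside $(0,1)$, two summations by parts give
$$\sum_{t=1}^{T-1}v(\tfrac tT)(\varepsilon_{t+1}-\varepsilon_t)=\sum_{t=1}^T\Big\{v(\tfrac{t-1}T)-2v(\tfrac tT)+v(\tfrac{t+1}T)\Big\}S_t. \tag{A.1}$$
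Since $W$ and $W'$ are Lipschitz, taking $v=W_h(\cdot-x)$ yields
$$\sup_{[h,1-h]}|\hat\beta_h-W_h*m'|\le\frac{C_h}T\Big(\|m'\|_\infty+\max_{t\le T}|S_t|\Big). \tag{A.2}$$

### Proof of Propositions 1–5

*Proof of Proposition 1.* Let $Z$ be a stationary sequence and let $Z^{(n)}$, $n\in\mathbb Z$, be independent copies. Mark each integer independently with probability $\rho$. Let $\kappa(t)$ be the last mark at or before $t$, and set
$$X_t=\sum_{s=\kappa(t)}^{t-1}Z_s^{(\kappa(t))}.$$
The process $X$ is strictly stationary. If $(0,n]$ contains a mark, $(X_t)_{t\ge n}$ depends only on marks and copies with positive index. Hence its mixing coefficient at lag $n$ is at most $(1-\rho)^n$.

With probability at least $1-\rho T$ there is no mark in $(1,T]$. The differences of $X_1,\dots,X_T$ then coincide with a copy of $Z_1,\dots,Z_{T-1}$. Clip $X$ at $\pm C$, centre it and apply the hypothesis. Letting $C\to\infty$ and then $\rho\to0$ gives $E\varphi(Z)\le\alpha$. □

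*Proof of Proposition 2.* Extend the differences to a two-sided stationary sequence, and put $\beta(x)=\sum_{t\in\mathbb Z}W_h(t/T-x)Z_t$. The record shifted by $n$ steps has estimator $\beta_n=\beta(\cdot+n/T)$. Call $n$ a visit of type $j$ if $\beta_n$ lies in tube $j$.

Let $n<n'$ be visits of types $j$ and $l$, with $s=(n'-n)/T\le\ell_j$. Since $\beta_n(x+s)=\beta_{n'}(x)$, we have $|g_j(x+s)-g_l(x)|\le2\eta$ on $[h,1-h-s]$. By (C1), $l=j$ and $s<s_0$. By (C2),
$$\int w_j\beta_{n'}-\int w_j\beta_n=-\int_0^s\!\!\int w_j'(x-y)\beta_n(x)\,dx\,dy\ge s.$$

So if $n$ has type $j$, all visits in $[n,n+\ell_jT]$ have type $j$, and their values $v=\int w_j\beta_{n'}$ are at least $1/T$ apart. Given the path, such a visit has its reading in $B_j$ with probability $T|B_j\cap[v,v+1/T)|$. These probabilities sum to at most $T|B_j|$.

Cover the visits in $\{0,\dots,M-1\}$ by intervals of this form, each starting at the first visit not yet covered. The intervals are disjoint and have total length at most $M+T$. By stationarity,
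$$M\,P(A)\le(M+T)\max_j|B_j|/\ell_j.$$
Let $M\to\infty$. □

*Proof of Proposition 3.* Approximating $-(1+\epsilon/2)(f_j-\int f_j)/I(f_j)$ in $L^2$ by derivatives, choose $w_j\in\mathcal W$ with
$$-\int w_j'f_j>1,\qquad\|w_j'\|_2\le(1+\epsilon)/\sqrt{I(f_j)}.$$
Take a rational $s_0<\min_j\ell_j$ so small that every $w_j$ is supported in $[s_0,1-2s_0]$ and $-\int w_j'(x-s)f_j(x)dx>1$ for $s\in[0,s_0]$.

The function $s\mapsto\max_{x\in[0,1-s]}|f_j(x+s)-f_l(x)|$ is continuous. It is positive on the compact ranges in (C1), because $\ell_j<L_j^*$ and the $f_j$ are distinct. Choose a rational $\eta$ such that it exceeds $4\eta$ there, and such that
$$-\int w_j'(x-s)f_j(x)\,dx\ge1+2\eta\int|w_j'|\qquad(0\le s\le s_0).$$
Take $g_j$ within $\eta/4$ of $f_j$. Finally take a rational $h\le s_0$ with $\ell_j<1-2h$, such that each $f_j$ varies by at most $\eta/4$ over distances at most $h$. Then (C1) and (C2) hold. Also $|W_h*f_j-g_j|\le\eta/2$ on $[h,1-h]$, so (A.2) gives the statement about tubes.

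Put $\tilde w_j=W_h*w_j$. This is a nonzero $C^2$ function vanishing outside $(0,1)$, and
$$V_j=\sum_t\tilde w_j(t/T)Z_t+U/T.$$
The trend contributes a constant $c_{j,T}$ that depends only on $f_j$ and $T$. By (A.1), the errors contribute $T^{-2}\sum_t\{\tilde w_j''(t/T)+o(1)\}S_{it}$, with the $o(1)$ uniform in $t$. This tends to zero under (A2).

Under (A3), the same term multiplied by $\sqrt T/\sigma_i$ converges to $\int\tilde w_j''B=-\int\tilde w_j'\,dB$, where $B$ is Brownian motion. Thus $v_j=\|\tilde w_j'\|_2\le\|w_j'\|_2$. □

*Proof of Proposition 4.* In Algorithm 1, the region applied to series $i$ is independent of that series and has capacity at most $\alpha$. This gives the level. In Algorithm 2, condition on the other series. If the law of $Y_i$ is in $\mathcal S$, Proposition 2 gives $Ee_i(c,n,\delta)\le1$. The weights sum to one, so $Ee_i\le1$, and Markov's inequality gives the level.

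For (3.1), condition on everything except the coins. The regions of design $u$ pick out at most $(p+1)^{2q_u}$ subsets of the series. For a fixed nonempty subset, Hoeffding's inequality gives
$$|\sqrt{n_1}-\sqrt{n_2}|\le\frac{|n_1-n_2|}{\sqrt{n_1+n_2}}\le\sqrt{2\Lambda_u}$$
except with probability $2e^{-\Lambda_u}$. By a union bound, $|\sqrt{n_1}-\sqrt{n_2}|\le\sqrt{2\Lambda_u}$ holds for all designs and regions except with probability $2/(p+1)$.

On that event, if $\hat A_1$ has design $\hat u$,
$$\sqrt{n_2(\hat A_1)}\ge\sqrt{n_1(\hat A_1)}-\sqrt{2\Lambda_{\hat u}}\ge\sqrt{n_1(A)}-\sqrt{2\Lambda_u}\ge\sqrt{n_2(A)}-2\sqrt{2\Lambda_u}.$$
Let $k_b$ count the nonlinear series of fold $b$ in $A$. Since $n_2(A)\ge k_2$, we obtain $n_2(\hat A_1)\ge k_2-4\sqrt{2k_2\Lambda_u}$. Adding the symmetric bound gives
$$|\widehat{NL}|\ge k_1+k_2-8\sqrt{|NL|\Lambda_u}.$$
Take expectations. The exceptional event costs at most $2$, and the expected number of false selections is at most $p\alpha$. □

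*Proof of Proposition 5.* (i) Let $\eta_n=1/n$. Choose a rational $h_n\le1/(3n)$ such that members of $K$ vary by at most $\eta_n/4$ over distances at most $h_n$. Choose finitely many rational polynomials, each within $\eta_n/4$ of $K$, such that every member of $K$ is within $\eta_n/4$ of one of them. Let $A_n$ be the union of their tubes. By (A.2), each $A_n$ has the second property claimed.

It remains to find $n$ with $\operatorname{cap}(A_n)\le\alpha$ for all $T\ge n$. Suppose there is none. By stationarity, for each $n$ there are $T_n\ge n$ and a continuous path $\beta^{(n)}$ that visits $A_n$ at more than $\alpha T_n$ of the shifts $0,1/T_n,\dots,1-1/T_n$. Define the nonempty compact sets
$$\Gamma_n=\{(s,f)\in[0,1]\times K:|\beta^{(n)}(s+\cdot)-f|\le2\eta_n\text{ on }[h_n,1-h_n]\}.$$
Along a subsequence they converge in the Hausdorff metric to a compact set $\Gamma$. Let $J$ be its projection on $[0,1]$. Every neighbourhood of $J$ eventually contains the intervals $[s,s+1/T_n)$ for all visiting shifts $s$. Hence $|J|\ge\alpha$.

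If $(s,f)\in\Gamma$, then $\beta^{(n)}(y)\to f(y-s)$ for $y\in(s,s+1)$. Define $F$ as this limit on the union of these open intervals, and as zero elsewhere. Then $F$ is bounded and measurable, and $F(s+\cdot)$ agrees on $(0,1)$ with a member of $K$ for every $s\in J$. This contradicts thinness.

(ii) Two shifts at which $F$ agrees with the same nonconstant $f$ are at least $L(f)$ apart. This proves the first claim.

For the second, put $H_0=H$ and $H_{n+1}=\{f\in H_n:f'\in H_n\}$, with derivatives in the sense of distributions on $(0,1)$. This sequence stabilizes at $H_\infty$. Let $J_n=\{s:F(s+\cdot)\in H_n\}$. If $s\in J_n$ is not isolated in $J_n$, difference quotients belonging to $H_n$ converge to the derivative of $F(s+\cdot)$. Since $H_n$ is finite-dimensional, $s\in J_{n+1}$. So each $J_n\setminus J_{n+1}$ is countable, and only countably many windows of $F$ lie in $H\setminus H_\infty$. □

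### Proof of Theorems 1–4

*Proof of Theorem 1.* (i) Averaging over the other series and the randomization gives a test $\varphi$ of the differences of series $i$, with level $\alpha$ on $\mathcal S$. Write $m=m_i$, $L=L(f)$, $\bar f=\int_0^1f$ and $v_t=f(t/T)-\bar f$. Let $\Sigma$ be the error covariance matrix and put $\nu^2=v^\top\Sigma^{-1}v$.

We first recall why $\nu^2\sim TI(f)/\sigma^2$ (Grenander, 1954). Let $\zeta$ be $2\pi$ times the spectral density, and let $\hat v(\lambda)=\sum_tv_te^{\mathrm it\lambda}$. The Cauchy–Schwarz inequality gives
$$\frac{\|v\|^4}{\int|\hat v|^2\zeta\,d\lambda/2\pi}\le\nu^2\le\int\frac{|\hat v|^2}{\zeta}\,\frac{d\lambda}{2\pi}.$$
We have $\|v\|^2\sim TI(f)$ and $\sum_t(v_{t+1}-v_t)^2=o(T)$. Hence the probability measures $|\hat v|^2d\lambda/(2\pi\|v\|^2)$ concentrate at zero, where $\zeta(0)=\sigma^2$. The equivalence follows.

Extend $f|_{[0,L)}$ periodically to $\mathbb R$. The extension agrees with $f$ on $[0,1)$. Let $M$ be its primitive that equals $m$ on $[0,1]$, and let $Q_\tau$ be the law of
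$$M(t/T+\tau)-\tau\bar f+\varepsilon_t,\qquad t=1,\dots,T.$$
If $\tau$ is uniform on $[-L/2,L/2]$, the differences are stationary. Therefore
$$\int_{-L/2}^{L/2}E_{Q_\tau}\varphi\,d\tau\le\alpha L. \tag{A.3}$$

Fix $R>0$ and take $\tau=z/\nu$ with $|z|\le R$. The mean of $Q_\tau$ is $m(t/T)+\tau v_t+b_t$. The remainder $b_t$ is uniformly $o(T^{-1/2})$, except at $O(\sqrt T)$ indices near the endpoints, where it is $O(T^{-1/2})$. So $\|b\|\to0$. The eigenvalues of $\Sigma$ are bounded below, so deleting $b$ changes the law by $o(1)$ in total variation, uniformly in $z$.

In the resulting family, $X=v^\top\Sigma^{-1}(Y-m)/\nu\sim N(z,1)$ is sufficient. Put $\psi(X)=E[\varphi\mid X]$. By (A.3),
$$\int\psi(x)\{\Phi(x+R)-\Phi(x-R)\}\,dx\le\alpha L\nu+o(1).$$
The factor in braces is at least $\Psi(R)$ when $|x|\le R/2$. Among functions with values in $[0,1]$ and integral at most $a$, the standard normal expectation is maximized by the indicator of $[-a/2,a/2]$. Consequently
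$$E_{Q_0}\varphi\le\Psi\!\left(\frac{\alpha L\nu+o(1)}{\Psi(R)}\right)+1-\Psi(R).$$
Let $T\to\infty$ and then $R\to\infty$. The remainder is uniform in $\alpha$ because $\Psi$ is Lipschitz and $\sup_{x\ge0}|\Psi(cx)-\Psi(x)|\to0$ as $c\to1$.

(ii) Take the clock of Proposition 3, with $\epsilon<1$. Choose rational intervals $B_j$ of length at most $\alpha\ell_j$ that contain the points $c_{j,T}\pm(1-\epsilon)\alpha\ell_j/2$. By Proposition 2, the resulting region has capacity at most $\alpha$. By Proposition 3, series $i$ of group $j$ lies in it with probability at least
$$\Psi\!\left(\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\alpha\ell_j\sqrt{TI(f_j)}}{\sigma_i}\right)-o(1), \tag{A.4}$$
uniformly in $i$ and $\alpha$. The design does not depend on $T$, so $\Lambda_u=O(\log(p+1))$. Apply (3.1), and then let $\epsilon\downarrow0$ and $\ell_j\uparrow L_j^*$. □

*Proof of Theorem 2.* (i) By Proposition 4, a false selection has probability at most $\alpha_0$. Fix $i\in NL$, and take the one-tube clock $c$ given by Proposition 3 for its group alone. The readings in this group differ by $O_P(T^{-1/2})$. Given $\epsilon>0$, we can therefore fix $j$ such that, with $\delta=2^j/\sqrt T$, series $i$ lies in the tube with reading in $B=B_i(c,r-1,\delta)$ with probability at least $1-\epsilon-o(1)$.

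A point of $B$ is within $\delta$ of the reading of a nonlinear series, or within $\delta$ of the readings of $r-1$ series outside $NL$ that lie in the tube. By independence and Proposition 2,
$$E|B|\le2\delta|NL|+p^{r-1}\,2\delta\,(2\delta/\ell(c))^{r-2}.$$
Hence $p/e_i=O_P(\gamma_T)$ uniformly, and $i$ is selected with probability tending to one. Since $|NL|=O(1)$ and (3.2) implies $\gamma_T\to0$, the first claim follows.

For the converse, let $N=\lceil\sqrt T\rceil$ and pass to a subsequence on which $p^r\ge cN^{r-1}$ for some $c>0$. Generate
$$Y_{it}=m_{\theta_i}(t/T)+\xi_{it},$$
with independent $N(0,1)$ variables $\xi_{it}$. A series with a uniform phase is stationary and has zero trend. Divide $[0,1)$ into $N$ equal arcs, and consider three laws.

- Under $P_0$, all phases are independent and uniform.
- Under $P_1$, a uniformly chosen $r$-set $J$ instead receives one common uniform phase $\theta$.
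- Under $P_2$, the phases in $J$ are instead independent and uniform on the arc containing $\theta$.

Couple $P_1$ and $P_2$ through $J$, $\theta$ and the phases outside $J$. Given all phases, the two Gaussian means are at squared distance at most $rT(2\pi/N)^2\le4\pi^2r$. The Cauchy–Schwarz and Jensen inequalities give
$$P_1(E)\le e^{2\pi^2r}P_2(E)^{1/2}\quad\text{for every event }E. \tag{A.5}$$

The density of the phases under $P_2$ relative to $P_0$ is
$$\binom pr^{-1}\sum_JN^{r-1}\mathbf 1\{\text{the phases in }J\text{ share an arc}\}.$$
With $J,J'$ independent uniform $r$-sets, its second moment is
$$EN^{(|J\cap J'|-1)_+}\le1+\sum_{j=2}^r(r^2/p)^jN^{j-1}.$$
This is bounded, since $N^{j-1}/p^j=O(N^{j/r-1})$. Hence $P_1(E)\le CP_0(E)^{1/4}$ for a constant $C$.

Take $E=\{\widehat{NL}\ne\emptyset\}$. Uniform exact recovery would give $P_0(E)\to0$. By dominated convergence in $\theta$, it would also give $P_1(E)\to1$. This is a contradiction.

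(ii) Under (3.3), $\alpha\sqrt T\to\infty$ and $p\alpha=o(k)$. So (A.4) tends to one, and (3.1) bounds the expected number of omissions by $o(k)$. The expected number of false selections is at most $p\alpha$.

For the converse, pass to a subsequence with $p\ge ck\sqrt T$, and suppose a procedure makes $o(k)$ errors uniformly. Permuting the series at random, we may assume that it treats them symmetrically. Give $k-1$ series phase $0$ and the others independent uniform phases. A given series of the latter kind is selected with probability $o(k/p)=o(1/N)$.

Conditionally on its phase lying in $[0,1/N)$, this probability is $o(1)$. By the argument for (A.5), it remains $o(1)$ when the phase is exactly $0$. By symmetry, in the configuration with $k$ series of phase $0$, each of them is then omitted with probability tending to one. This is a contradiction. □

*Proof of Theorem 3.* (i) We use the Glicksberg–König–Seever decomposition (Rudin, 1980, Theorem 9.4.4). Let $\mathcal P$ be a nonempty, convex, weakly compact set of probability measures on a compact metric space, and let $\mu$ be a finite measure there. The theorem gives an $F_\sigma$ set $E$ that is null for every member of $\mathcal P$, such that $\mu|_{E^c}$ is absolutely continuous with respect to one member of $\mathcal P$.

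For an integer $M\ge1$, give the balls of radius $M$ in $L^\infty(\mathbb R)$ and $L^\infty[0,1]$ their weak-star topologies. Both are compact and metrizable. Let $\mathcal P_M$ consist of the laws of $F|_{[0,1]}$, where $F$ has a shift-invariant law on the first ball. This set is nonempty, convex and weakly compact. Apply the decomposition to the restriction $G_M$ of $G$ to $\{M-1\le\|f\|_\infty<M\}$. It gives a set $E_M$ and a law $P_M\in\mathcal P_M$.

Every subset $K$ of $E_M$ that is compact in $C[0,1]$ is thin. Otherwise some $F$ has windows in $K$ for a set of shifts of positive measure in an interval $[a,a+1]$. Clip $F$ at $\pm M$, repeat its restriction to $[a,a+2)$ periodically, and shift uniformly. This gives a member of $\mathcal P_M$ that charges $K$, which is impossible. Finite unions of thin sets are thin, so inner regularity yields
$$\sum_MG_M(E_M)\le s(G).$$

Fix $i\in NL$. For $f\in L^\infty[0,1]$, let $\psi(f)$ be the probability of selecting $i$ when its trend is a primitive of $f$. If $f\sim P_M$, the differences of series $i$ are stationary, so $\int\psi\,dP_M\le\alpha$. Define
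$$\rho_M(\alpha)=\sup\Big\{\int_{E_M^c}\phi\,dG_M:\ 0\le\phi\le1,\ \int\phi\,dP_M\le\alpha\Big\}.$$
Then $\int\psi\,dG\le s(G)+\sum_M\rho_M(\alpha)$. Each $\rho_M(\alpha)$ tends to zero by absolute continuity and is at most the mass of $G_M$. So $\rho_G=\sum_M\rho_M$ tends to zero.

(ii) For a compact thin $K$, apply (3.1) to the region of Proposition 5(i). This gives $\liminf\Pi\ge G(K)-\alpha/c$. Take the supremum over $K$. □

*Proof of Theorem 4.* (i) The ergodic theorem gives $\max_{t\le T}|S_{it}|/T\to0$ for every $i$. By (A.2), $D(Y_i)$ tends to zero for $i\notin NL$ and to a positive constant for $i\in NL$. For $i\notin NL$ and any $\epsilon>0$,
$$P(e_iD(Y_i)\ge1)\le P(e_i\ge1/\epsilon)+P(D(Y_i)>\epsilon)\le\epsilon+o(1).$$

For $i\in NL$, take the one-tube clock $c$ of Proposition 3 for its group. With probability tending to one, series $i$ and its parallel companion lie in the tube, and their readings differ by $o_P(1)$. Since $|B_i(c,1,2^{-j})|\le2^{1-j}p$, for each fixed $j$ we have
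$$e_i\ge\omega_c\omega_1\omega_j\,\ell(c)\,2^j/(4p)$$
with probability tending to one. As $\omega_j2^j\to\infty$, it follows that $e_i\to\infty$ in probability. So $i$ is selected.

Now take $i,l\in NL$. If $m_i-m_l$ is linear, $Y_i-Y_l$ has its law in $\mathcal S$ and is independent of its comparison series. So $Ee_{il}\le1$, and the first argument applies. If $m_i-m_l$ is nonlinear, the companions $i',l'$ are distinct and lie outside $\{i,l\}$. The trend of $Y_{i'}-Y_{l'}$ is parallel to $m_i-m_l$, and the second argument applies with $p^2$ in place of $p$.

(ii) Suppose a consistent sequence of tests exists. For the first problem let $F(x)=\sin2\pi x$. For the second let $F(x)=x-\lfloor x\rfloor-1/2$. Put $\rho=1/(100p)$ and $T_0=1$. We construct errors
$$\varepsilon_{it}^{(n)}=\xi_{it}+\sum_{l\le n}a_lF(\lambda_lt+U_{il}),$$
with independent $N(0,1)$ variables $\xi_{it}$, independent uniform phases $U_{il}$, and rationally independent numbers $1,\lambda_1,\lambda_2,\dots$. Each such process is centred, stationary and ergodic, being a factor of the product of a Bernoulli shift and an ergodic torus rotation. This includes $n=\infty$ when $\sum a_l<\infty$.

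At step $n$ put $a_n=2^{-n}/(100\sqrt{pT_{n-1}})$. For $u\in[0,1-\rho)^p$, the trends $a_nF(\rho x+u_i)$ with errors $\varepsilon^{(n-1)}$ belong to the alternative. These $u$ have measure at least $0.99$. By dominated convergence there is $T_n>T_{n-1}$ at which the rejection probability, averaged over $u\in[0,1)^p$, exceeds $0.9$.

This average is the rejection probability for zero trends and errors $\varepsilon^{(n)}$ with $\lambda_n=\rho/T_n$. It is continuous in $\lambda_n$, because of the Gaussian component and the almost everywhere continuity of $F$. So $\lambda_n$ can be perturbed to obtain rational independence while the probability stays above $0.9$.

The later terms change the first $T_n$ observations of all series by a vector of Euclidean norm at most $1/100$. Because of the Gaussian component, they change the law by at most $1/100$ in total variation. With zero trends and errors $\varepsilon^{(\infty)}$, the test therefore rejects with probability above $0.8$ at every $T_n$. This contradicts consistency. □

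## Bibliography

Chen, L. and Wu, W. B. (2019). Testing for trends in high-dimensional time series. *Journal of the American Statistical Association*, 114:869–881.

Degras, D., Xu, Z., Zhang, T., and Wu, W. B. (2011). Testing for parallelism among trends in multiple time series. *IEEE Transactions on Signal Processing*, 60:1087–1097.

Feo, G. (2021). *High-Dimensional Time Series Clustering: Nonparametric Trend Estimation*. PhD thesis, Università degli Studi di Salerno.

Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. *Annals of Mathematical Statistics*, 25:252–272.

Guibas, L. J. and Odlyzko, A. M. (1981). String overlaps, pattern matching, and nontransitive games. *Journal of Combinatorial Theory, Series A*, 30:183–208.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Herrndorf, N. (1984). A functional central limit theorem for weakly dependent sequences of random variables. *Annals of Probability*, 12:141–153.

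Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. *Journal of the Royal Statistical Society, Series B*, 83:720–751.

Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. *Bulletin of the American Mathematical Society*, 53:1002–1010.

Khismatullina, M. and Vogt, M. (2022). Multiscale comparison of nonparametric trend curves. arXiv:2209.10841.

Lyubchich, V. and Gel, Y. R. (2016). A local factor nonparametric test for trend synchronism in multiple time series. *Journal of Multivariate Analysis*, 150:91–104.

Müller, U. K. (2008). The impossibility of consistent discrimination between I(0) and I(1) processes. *Econometric Theory*, 24:616–630.

Pötscher, B. M. and Preinerstorfer, D. (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. *Electronic Journal of Statistics*, 13:3893–3942.

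Rudin, W. (1980). *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer.

Ryabko, D. (2010). Clustering processes. arXiv:1004.5194.

Ryabko, D. (2019). *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series*. Springer. arXiv:1904.00173.

Samorodnitsky, G. and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? *Annals of Probability*, 41:3494–3517.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Annals of Statistics*, 49:1736–1754.

Yuan, A. E. and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. *PLOS Biology*, 22(8).

Zhang, T. (2013). Clustering high-dimensional time series based on parallelism. *Journal of the American Statistical Association*, 108:577–588.
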